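\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dB}{d^{\texttt{B}}}
\newcommand{\dP}{d^{\texttt{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Pruning Private Layers Can Cancel the Gain of Gradient Compression: Minimax Uplink Cost of Personalized Federated Learning in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lightweight personalized federated learning sparsifies the gradients of a shared base and prunes each client's private head. Heads are never transmitted, so pruning them appears to be free for the uplink. We show that it is not, and we determine its price. Consider $N$ clients with nonnegative $L$-smooth losses of initial average value at most $\Delta$. Each loss may be nonconvex in the $\dB$ base parameters and is strongly convex in the head, with constant condition number and a dense optimum of norm at most $M$. Every client keeps a fraction $r$ of its head. The task is to find an $\eps$-stationary base together with heads whose average loss is within $\delta$ of that of the best pruned heads. For sufficiently large models, $6\le N\le cL\Delta/\eps^2$ and $L^2M^2(1-r)\le N\eps^2/2$, the minimax number of uplink bits is
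\[
\Theta\!\left(\dB\,\frac{L\Delta}{\eps^2}\left[\sqrt N+\frac{L^2M^2(1-r)}{\eps^2+L\delta}\right]\right).
\]
The lower bound covers every randomized interactive protocol. Both bounds treat local computation and the downlink as free. Pruning can therefore remove the entire factor $\sqrt N$ that compression saves for dense heads. For unequal pruning rates and link speeds, we prove that a water-filling choice of sparsification rates attains the minimax airtime up to a constant factor, provided that $\delta\le\eps^2/L$ and the traffic caused by pruning dominates.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}

\IEEEPARstart{F}{ederated} learning (FL) at the wireless edge must cope with narrow uplinks, weak processors and data that differ from client to client. Parameter decoupling \cite{fedper} addresses the last difficulty by splitting the model into a shared base and private heads. Tan, Zhang, Guo, Chang and Quek \cite{tan} use the same split for the other two. They sparsify only the base gradients and prune only the heads, and they ask how the two rates together determine the total cost of training.

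Their answer is an upper bound for one algorithm, in which pruning and sparsification contribute separate additive errors. The two rates are then linked through latency and energy budgets. This leaves open whether the coupling belongs to the learning problem itself. A better algorithm might conceivably make the uplink cost independent of what happens inside the heads, since no head ever leaves its device.

We show that the coupling is unavoidable when the masks must be nearly optimal. The most efficient compressed methods exploit the fact that a client's base gradient changes slowly. A dense, strongly convex head preserves this property. With a pruned head, however, a short step of the base can change the best mask, and the base gradient then jumps by an amount proportional to the norm of the removed weights. We prove that no protocol can avoid paying for these jumps.

Our contributions are as follows. They hold for smooth losses with well-conditioned, bounded heads, in the high-dimensional regime of Assumption~\ref{as:regime}.
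\begin{itemize}
\item For identical devices, we determine the minimax uplink traffic up to a constant factor, as a function of the pruning rate and the mask tolerance (Theorem~\ref{th:main}). With nearly optimal masks, it grows from order $\sqrt N\dB L\Delta/\eps^2$ to order $N\dB L\Delta/\eps^2$ as the pruning error increases. The latter is the cost of sending every coordinate from every client in every round of gradient descent.
\item The lower bound places no restriction on the messages or on local computation. In the hard instances, the best pruned head is obtained by ordinary magnitude pruning, so the cost is not caused by a difficult search for masks.
\item For heterogeneous devices, we reduce the choice of sparsification rates to a convex water-filling problem. Its value gives the minimax airtime up to a constant factor when the masks must be nearly optimal and the pruning traffic dominates (Theorem~\ref{th:het}).
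\end{itemize}

\subsection{Related Works}
\subsubsection{Compression and its limits}
MARINA \cite{marina} and DASHA \cite{dasha} apply the recursive estimators of SPIDER and PAGE \cite{spider,page} to compressed gradient differences. For smooth losses, they save a factor $\sqrt N$ in uplink traffic. The lower bounds of \cite{huang,tyurin} concern prescribed families of compressors and zero-respecting algorithms. Peng, Tang and Jia \cite{peng} recently proved that the factor $\sqrt N$ is necessary in the gradient-query complexity of individually smooth finite sums. A query bound does not constrain a client that knows its whole loss function.

Bit lower bounds for unrestricted protocols are known for convex optimization \cite{tsitsiklis,alistarh}, nonconvex global minimization \cite{alistarh}, Gaussian mean estimation \cite{braverman} and discrete local search \cite{babichenko}. These results do not describe the effect of pruning.

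\subsubsection{Personalization and pruning}
Convergence with shared and private blocks is analyzed in \cite{pillutla}. Lower bounds on rounds for convex personalized objectives, under a span restriction, appear in \cite{hanzely}. Wireless designs such as \cite{tan,zhang} select pruning rates and bandwidth by minimizing a convergence upper bound, without a converse over all algorithms.

\subsubsection{Summary}
To our knowledge, no published result gives the minimax communication cost of pruning private parameters. Our proofs borrow several tools. The protocol uses recursive estimation \cite{spider,page,marina} and randomized rounding \cite{qsgd}. The hard instance uses the chains, soft projections and gates of \cite{carmon,arjevani}, and it hides a path in a sum of private functions as in \cite{babichenko}. Spreading a signal weakly over all clients follows \cite{braverman,peng}, and the scaling behind our $\sqrt N$ term is that of \cite{peng}. The table argument is in the spirit of pointer chasing \cite{nisan}. The main new ingredient is a head whose mask converts a short step of the base into a large jump of the local gradient.

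Section II presents the model and the protocol. Section III proves the bounds and solves the rate allocation problem. Section IV discusses extensions, and Section V concludes.

\section{System Model}

\begin{table}[ht]
\caption{Main Notations}
\centering
\begin{tabular}{c|l}
\toprule
Notation & Definition\\
\midrule
$u\in\RR^{\dB}$, $v_n\in\RR^{\dP}$ & shared base, head of client $n$\\
$r_n$, $k_n$ & retained fraction of head weights, of base coordinates\\
$\eps$, $\delta$ & tolerance for the base gradient, for the head loss\\
$T=L\Delta/\eps^2$ & order of the number of gradient steps\\
$\rho_n=M\sqrt{1-r_n}$, $\sigma_n=L\rho_n/\eps$ & pruning error, normalized pruning error\\
$p=\min\{1,\eps^2/(L\delta)\}$ & mask selection frequency ($p=1$ if $\delta=0$)\\
$\tau_n$ & airtime of one bit from client $n$\\
\bottomrule
\end{tabular}
\label{tab:not}
\end{table}

Table~\ref{tab:not} defines the main quantities. Norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in lower bounds and depend only on the condition number $\kappa$ in upper bounds.

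\subsection{Personalized Federated Learning Model}
Client $n$ knows a loss $F_n(u,v)$. A head is \emph{pruned} if it has at most $r_n\dP$ nonzero entries, where $r_n\dP$ is an integer. Let $\varphi_n(u)$ be the minimum of $F_n(u,\cdot)$ over pruned heads.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $F_n$ is nonnegative and has an $L$-Lipschitz gradient in $(u,v)$. Moreover, $\frac1N\sum_n\varphi_n(0)\le\Delta$.
\end{assumption}

\begin{assumption}[Well-conditioned, bounded heads]\label{as:head}
For a fixed $\kappa\ge2$ and every $u$, the function $F_n(u,\cdot)$ is $(L/\kappa)$-strongly convex. Its unconstrained minimizer, the \emph{dense head}, has norm at most $M$.
\end{assumption}

A base $u$ and pruned heads $v_1,\dots,v_N$ form an \emph{$(\eps,\delta)$-solution} if
\begin{equation}\label{eq:goal}
\Big\|\frac1N\sum_n\nabla_uF_n(u,v_n)\Big\|\le\eps,
\qquad
\frac1N\sum_n\big[F_n(u,v_n)-\varphi_n(u)\big]\le\delta .
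\end{equation}
Unlike the criterion in \cite{tan}, this does not ask for small gradients at the removed weights, which is impossible in general.

\begin{assumption}[Regime]\label{as:regime}
For a sufficiently small absolute constant $c_*$ and a sufficiently large absolute constant $C_*$,
\[
6\le N\le c_*T,\qquad
\dB\ge C_*T\Big(N+\ln\frac{\dB\tau_{\max}}{\tau_{\min}}\Big),\qquad
\sum_n\sigma_n^2\le\frac{N^2}{2}.
\]
For each $n$, either $r_n=1$ or $\min\{r_n,1-r_n\}\dP\ge T$.
\end{assumption}

The constants $c_*,C_*$ are fixed after all other constants in the proofs.

\subsection{Gradient Sparsification and Model Pruning}
To \emph{send a vector at rate $k$}, given a known bound $Z$ on its norm, a client proceeds as follows. It rounds each coordinate without bias to an adjacent multiple of $Z/\sqrt{\dB}$. Public coins retain each coordinate with probability $k$. The retained integers are sent in signed unary code, and the server rescales them by $1/k$.

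The estimate is unbiased and has variance at most $2Z^2/k$. Its expected length is $O(k\dB)$ bits, because the $\ell_1$ norm is at most $Z\sqrt{\dB}$. We always average $C_1$ independent repetitions, where $C_1$ is a large constant.

For a mask $\mathcal S$, let $v_{n,\mathcal S}(u)$ minimize $F_n(u,\cdot)$ over heads supported on $\mathcal S$, and put $g_{n,\mathcal S}(u)=\nabla_uF_n(u,v_{n,\mathcal S}(u))$. Algorithm~\ref{alg} splits this gradient into a slowly moving anchor and a residual that may jump. Lemma~\ref{le:anchor} supplies the norm bounds it needs.

\begin{algorithm}[ht]
\caption{Anchored Sparsification with Random Mask Selection}\label{alg}
Set $u_0=0$ and $I=\lceil10^4T\rceil$. Round $t$ \emph{starts an epoch} if $\lceil\sqrt N\rceil$ divides $t$. It is a \emph{selection round} if it starts an epoch or if a fresh public coin of probability $p$ succeeds. For $t=0,\dots,I-1$:
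\begin{enumerate}
\item Client $n$ finds a best mask at $u_t$, with base gradient $g^*_{n,t}$. It sets $a_{n,t}=a_{n,t-1}+(g^*_{n,t}-a_{n,t-1})/(1+\sigma_n)$, starting from $a_{n,0}=g^*_{n,0}$.
\item In a selection round it adopts that mask. Otherwise it keeps its mask. With current mask $\mathcal S$, it sets $v_{n,t}=v_{n,\mathcal S}(u_t)$ and $\tilde g_{n,t}=g_{n,\mathcal S}(u_t)-a_{n,t}$.
\item At the start of an epoch it rounds $a_{n,t}$ without bias to the grid of width $10^{-3}\eps\sqrt{N/\dB}$. It sends, in signed unary code, the difference from its previous rounded anchor (initially $0$). In other rounds it sends $a_{n,t}-a_{n,t-1}$ at rate $1/\sqrt N$.
\item In a selection round it sends $\tilde g_{n,t}$ at rate $k_n$, or nothing if $\sigma_n=0$. In other rounds it sends $\tilde g_{n,t}-\tilde g_{n,t-1}$ at rate $1/\sqrt N$.
\item The server estimates each anchor and residual by its latest direct estimate plus the subsequent increments. Let $\hat g_t$ be the average over clients of their sum. The server sets $u_{t+1}=u_t-\frac{\eps}{100L}\hat g_t/\|\hat g_t\|$, with no step if $\hat g_t=0$.
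\end{enumerate}
Return the base and heads of a uniformly random round.
\end{algorithm}

\subsection{Wireless Communication Model}
Clients share one uplink, with rates proportional to their allocated share of the channel. One bit from client $n$ occupies the whole channel for $\tau_n>0$ seconds. An execution in which client $n$ sends $B_n$ bits thus has airtime $\sum_n\tau_nB_n$. As in \cite{tan}, the downlink is free.

Formally, a deterministic protocol is a binary tree. At each node, a designated client sends a bit that is an arbitrary measurable function of its loss, and everyone sees the bit. The leaf determines $u$, after which each client chooses its head. A randomized protocol is a distribution over such trees. Let $\mathsf A^*$ be the infimum of the worst-case airtime over protocols that return an $(\eps,\delta)$-solution with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:head}. When all $\tau_n=1$, $\mathsf A^*$ counts bits.

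\section{Complexity Analysis and Problem Formulation}

Assumptions~\ref{as:smooth}--\ref{as:regime} are in force throughout.

\subsection{Convergence Analysis}

\begin{lemma}\label{le:anchor}
In Algorithm~\ref{alg}, $\|a_{n,t}-a_{n,t-1}\|\le C\eps$. In selection rounds, $\|\tilde g_{n,t}\|\le C\sigma_n\eps$. In all other rounds, $\|\tilde g_{n,t}-\tilde g_{n,t-1}\|\le C\eps$.
\end{lemma}

\begin{proof}
Strong convexity makes $v_{n,\mathcal S}$ $\kappa$-Lipschitz. Hence every $g_{n,\mathcal S}$, including the gradient $g_n^\circ$ for the full mask, changes by at most $C\eps$ per round.

Removing the smallest weights of the dense head moves it by at most $\rho_n$ and raises the loss by at most $L\rho_n^2/2$. A best pruned head is therefore within $\sqrt\kappa\rho_n$ of the dense head, and $\|g^*_{n,t}-g_n^\circ(u_t)\|\le C\sigma_n\eps$. It follows that
\[
\|a_{n,t}-g_n^\circ(u_t)\|\le\frac{\sigma_n}{1+\sigma_n}\Big(\|a_{n,t-1}-g_n^\circ(u_{t-1})\|+2C\eps\Big).
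\]
By induction, the left side is at most $2C\sigma_n\eps$. The three claims now follow from the triangle inequality.
\end{proof}

\begin{proposition}\label{pr:upper}
Suppose that $k_n\in[0,1]$ and $\sum_n\sigma_n^2/k_n\le N^2$, where $0/0=0$. Then Algorithm~\ref{alg}, with a cap on its airtime, shows that
\begin{equation}\label{eq:upper}
\mathsf A^*\le C\dB T\sum_n\tau_n\Big(\frac1{\sqrt N}+pk_n\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Cost.} Consecutive rounded anchors differ by $O(\sqrt N\eps)$ in norm, so each difference takes $O(\dB)$ bits. Nonnegativity and smoothness give $\|a_{n,0}\|^2\le2L\varphi_n(0)\le2LN\Delta$. The first anchor thus takes $O(\dB\sqrt T)=O(\dB T/\sqrt N)$ bits. There are $O(T/\sqrt N)$ epochs and, in expectation, $O(T/\sqrt N+pT)$ selection rounds. The expected airtime is therefore bounded as in \eqref{eq:upper}.

\emph{Estimation error.} Let $\bar g_t=\frac1N\sum_n\nabla_uF_n(u_t,v_{n,t})$, and condition on the selection coins. Then $\hat g_t-\bar g_t$ is a sum of martingale differences. They come from one rounding of the anchors, one transmission of the residuals, and at most $2\sqrt N$ transmissions of increments. Clients randomize independently, so for large $C_1$,
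\[
\EE\|\hat g_t-\bar g_t\|^2\le10^{-6}\eps^2+\frac{C\eps^2}{C_1}\Big(\frac1{N^2}\sum_n\frac{\sigma_n^2}{k_n}+2\sqrt N\cdot\frac{\sqrt N}{N}\Big)\le10^{-4}\eps^2 .
\]

\emph{Descent.} Let $\bar F_t$ be the average loss in round $t$. Let $\Gamma_t$ be the average excess loss over $\varphi_n(u_t)$ of the masks held in round $t-1$, with heads optimized at $u_t$, and set $\Gamma_0=0$. The coin of round $t$ is independent of $\Gamma_t$. By smoothness and the inequality $\langle\bar g,\hat g/\|\hat g\|\rangle\ge\|\bar g\|-2\|\hat g-\bar g\|$,
\[
\EE\bar F_{t+1}\le\EE\bar F_t-\frac{\eps}{100L}\EE\|\bar g_t\|-p\,\EE\Gamma_{t+1}+\frac{2.5\,\eps^2}{10^4L}.
\]
Sum over $t$ and use $\bar F_0\le\Delta$ and $\bar F_I\ge0$. At the output round, $\EE\|\bar g_t\|\le0.035\eps$ and $p\,\EE\Gamma_t\le3.5\cdot10^{-4}\eps^2/L$.

If $p=1$, the returned heads are optimal. Otherwise their excess loss is at most $\Gamma_t$, and $\EE\Gamma_t\le3.5\cdot10^{-4}\delta$. By Markov's inequality, \eqref{eq:goal} fails with probability below $0.04$. Stopping at ten times the bound on the expected airtime adds at most $0.1$.
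\end{proof}

\subsection{Lower Bound Analysis}

The proof has three parts. Proposition~\ref{pr:game} bounds the cost of a communication game with $S$ stages. In each stage, a key is split additively among many players, and a table translates the key into a short word. Lemmas~\ref{le:head}--\ref{le:chain} then construct a pruned head that releases one share at a time, and a landscape whose stationary points display all $S$ words. Proposition~\ref{pr:embed} combines these into an FL instance.

\subsubsection{The communication game}
Fix integers $B\ge1000$, $1\le S\le B$, $d\ge50\ln B$ and $m\ge2$, and positive weights $\alpha_1,\dots,\alpha_m$ with sum $1$. Fix a set $\mathcal W$ of $B^{10}$ words. For $t\le S$, fix a finite set $\mathcal K_t$ of at least $e^{3d}$ unit vectors in $\RR^d$. Let $\mathbb G_i$ be the law of an $S\times d$ matrix with independent $\mathcal N(0,\alpha_i/d)$ entries.

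Draw independent uniform keys $\xi_t\in\mathcal K_t$, and let $\Xi$ be the matrix with these rows. There are $m+3$ players.
\begin{itemize}
\item Player $i\le m$ receives a share $\Xi_i$. The shares have law $\prod_i\mathbb G_i$ conditioned on $\sum_i\Xi_i=\Xi$.
\item One player receives independent uniform tables $h_t:\mathcal K_t\to\mathcal W$. Put $w_t=h_t(\xi_t)$.
\item Two players receive lists $(X_t)_{t\le S}$ and $(Y_t)_{t\le S}$, respectively. Each list for stage $t$ is formed independently from $B^4$ independent uniform words, by overwriting a uniformly chosen entry with $w_t$.
\end{itemize}
The goal is to output $(w_1,\dots,w_S)$.

We use the sharp Young inequality \cite{beckner,bl} in the following form. If $1/p_i=1-\alpha_i$ and $f_i\in L^{p_i}(\RR^{j})$, then $f_1*\dots*f_m$ is continuous and
\begin{equation}\label{eq:young}
\|f_1*\dots*f_m\|_\infty\le\prod_i\Big(\frac{\alpha_i^{\alpha_i}}{(1-\alpha_i)^{1-\alpha_i}}\Big)^{j/2}\|f_i\|_{p_i}.
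\end{equation}

\begin{lemma}\label{le:young}
For every $\Xi$ with unit rows and all measurable sets $\mathcal R_i$,
\[
\PP(\Xi_i\in\mathcal R_i\text{ for all }i\mid\Xi)\le e^{dS}\prod_i\mathbb G_i(\mathcal R_i)^{1-\alpha_i}.
\]
\end{lemma}

\begin{proof}
Let $j=dS$, and let $f_i$ be the density of $\mathbb G_i$ multiplied by the indicator of $\mathcal R_i$. The probability equals $(f_1*\dots*f_m)(\Xi)$ divided by $(d/2\pi)^{j/2}e^{-j/2}$, the density of the unconditioned sum at $\Xi$. Also,
\[
\|f_i\|_{p_i}\le\|f_i\|_\infty^{\alpha_i}\|f_i\|_1^{1-\alpha_i}\le\Big(\frac d{2\pi\alpha_i}\Big)^{j\alpha_i/2}\mathbb G_i(\mathcal R_i)^{1-\alpha_i}.
\]
Apply \eqref{eq:young} and $(1-\alpha)^{-(1-\alpha)}\le e^\alpha$.
\end{proof}

\begin{proposition}\label{pr:game}
Consider a deterministic protocol in which player $i\le m$ sends $B^{(i)}$ bits. Suppose that every path has at most $B$ bits in total and satisfies $\sum_i\alpha_iB^{(i)}\le dS$. Then the protocol wins with probability at most $1/4$.
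\end{proposition}

\begin{proof}
Let $\Pi$ be the leaf reached and $\hat w_t$ the output. There are at most $2^B$ leaves. The inputs reaching a leaf form a product set $\mathcal R_1\times\dots\times\mathcal R_m\times\mathcal R_h\times\mathcal R_X\times\mathcal R_Y$.

\emph{Step 1: the lists alone do not reveal a word.} Let $\PP_t$ be the modified game in which $w_t$ is an independent uniform word. Condition on all variables except $(w_t,X_t,Y_t)$, and let $\PP^0$ make these three independent and uniform. The density of $\PP_t$ with respect to $\PP^0$ has one factor for each list, namely $|\mathcal W|$ times the fraction of its entries equal to $w_t$.

Under $\PP^0$, the three variables remain independent given $\Pi$. The likelihood ratio of $(\Pi,w_t)$ is therefore $Z_XZ_Y$, where $Z_X$ is $|\mathcal W|$ times the mass at $w_t$ of the law of a random entry of $X_t$ given $\Pi$, and $Z_Y$ is defined likewise.

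The entries of $X_t$ are independent under $\PP^0$, so their mutual informations with $\Pi$ sum to at most $B$. Pinsker's and Jensen's inequalities give $\EE^0(1-Z_X)_+\le B^{-3/2}$, and the same holds for $Z_Y$. Since $(1-Z_XZ_Y)_+\le(1-Z_X)_++(1-Z_Y)_+$, the two laws of $(\Pi,w_t)$ are within total variation distance $2B^{-3/2}$. Thus
\begin{equation}\label{eq:lists}
\PP_t(\hat w_t=w_t)\le B^{-10}+2B^{-3/2}\le3B^{-3/2}.
\end{equation}

\emph{Step 2: success requires exposed keys.} Given a leaf and the tables other than $h_t$, let $\mathcal H_t$ be the section of $\mathcal R_h$ in the coordinate $h_t$. Call it \emph{small} if its uniform measure is below $2^{-2B}$. The tables are uniform, so a union bound over leaves and stages shows that some section at $\Pi$ is small with probability at most $S2^{-B}$.

If $\mathcal H_t$ is not small, call $\xi\in\mathcal K_t$ \emph{exposed} when, for $h_t$ uniform on $\mathcal H_t$, some value of $h_t(\xi)$ has probability above $2/|\mathcal W|$. Small sections have no exposed keys. By Pinsker's inequality, an exposed entry has entropy at least $2/|\mathcal W|^2$ nats below the maximum. These deficits sum to at most $2B\ln2$. Hence at most $B^{21}$ keys are exposed.

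The true law has density $|\mathcal W|\,\mathbf 1\{h_t(\xi_t)=w_t\}$ with respect to $\PP_t$. Under $\PP_t$, given $\Pi$ and all variables except $h_t$, the table $h_t$ is uniform on $\mathcal H_t$. If $\mathcal H_t$ is not small and $\xi_t$ is not exposed, the conditional mean of this density is at most $2$. By \eqref{eq:lists},
\[
\PP(\hat w_t=w_t,\ \mathcal H_t\text{ not small},\ \xi_t\text{ not exposed})\le6B^{-3/2}.
\]

\emph{Step 3: exposing all keys is expensive.} For a fixed leaf and fixed tables, at most $B^{21S}$ key tuples are exposed in every stage. Each tuple has probability at most $e^{-3dS}$. Given the words, the lists have density at most $B^{20S}$ with respect to the uniform measure $\mathbb U$. Lemma~\ref{le:young} gives
\[
\PP(\text{all keys exposed})\le(B^{41}e^{-2d})^S\sum_{\text{leaves}}\mathbb U(\mathcal R_h)\mathbb U(\mathcal R_X)\mathbb U(\mathcal R_Y)\prod_i\mathbb G_i(\mathcal R_i)^{1-\alpha_i}.
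\]
Use the summand as a weight for every node of the tree. The root has weight $1$. When player $i\le m$ speaks, the children have total weight at most $2^{\alpha_i}$ times that of their parent, because $x^{1-\alpha_i}+(1-x)^{1-\alpha_i}\le2^{\alpha_i}$. When another player speaks, weight is conserved. The leaf weights, each discounted by $2^{-\sum_i\alpha_iB^{(i)}}$, therefore sum to at most $1$. The displayed sum is thus at most $2^{dS}$, and the probability is at most $(B^{41}e^{-d})^S\le B^{-9}$.

Altogether, the protocol wins with probability at most $B2^{-B}+6B^{-1/2}+B^{-9}\le1/4$.
\end{proof}

\subsubsection{A head that selects one share}
Fix a smooth $f:[0,\infty)\to[0,2]$ with $f(x)=x$ on $[0,1]$ and $0\le f'\le1$. The soft projection $P_R(x)=Rf(\|x\|/R)\,x/\|x\|$ is the identity on the ball of radius $R$. In every dimension, $\|P_R\|\le2R$, $\|DP_R\|\le1$ and $\|D^2P_R\|\le C/R$. Let $R_0$ be a large absolute constant, and let $e_t$ denote the standard basis of $\RR^S$.

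\begin{lemma}\label{le:head}
Let $\min\{r,1-r\}\dP\ge S$. There is a smooth $H:\RR^S\times\RR^{\dP}\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item $\|\nabla^2H\|\le C$, $\|\nabla_sH\|\le4R_0$, and the eigenvalues of $\nabla^2_{\nu\nu}H$ lie in $[0.9,1.1]$.
\item The minimizer of $H(s,\cdot)$ has norm at most $6/\sqrt{1-r}$, and $H(0,\nu)\le C$ for some pruned $\nu$.
\item Let $\lambda\ge2$ and $\beta\ge\lambda^2$. Let $\nu$ be pruned, and let $\Gamma$ be the excess of $\beta H(s/\beta,\nu)$ over its minimum among pruned heads. Then $\zeta=-(\nabla_sH)(s/\beta,\nu)$ satisfies, for every $t$,
\begin{equation}\label{eq:select}
\|\zeta-e_t\|^2\le\frac C\lambda\big(1+\Gamma+\|s-\lambda e_t\|^2\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the largest power of two not exceeding $\min\{r,1-r\}\dP$, and put $b=(2D)^{-1/2}$. Define $\bar\nu$ to equal $b$ on $2D$ \emph{active} coordinates, $2b$ on $r\dP-D$ \emph{heavy} coordinates, and $0$ elsewhere. Since $2D>S$, a Hadamard matrix provides orthonormal vectors $o_0,\dots,o_S\in\{\pm b\}^{2D}$ with $o_0=(b,\dots,b)$. Let $O$ have rows $o_1,\dots,o_S$. Writing $\nu_{\rm a}$ for the active part of $\nu$, set
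\begin{equation}\label{eq:H}
H(s,\nu)=\tfrac12\|\nu-\bar\nu\|^2-2\langle P_1(s),OP_{R_0}(\nu_{\rm a})\rangle+8R_0 .
\end{equation}
Nonnegativity and the first property follow from the bounds on $P_R$.

Adding $2O^\top P_1(s)$ to the active part of $\bar\nu$ gives a vector whose active part has norm at most $5<R_0$. This vector is stationary, so it is the minimizer. Its norm is at most $6/\sqrt{1-r}$, because $(1-r)\|\bar\nu\|^2\le2r(1-r)\dP/D\le4$. Let $\nu^t$ have active part $(o_0+o_t)/2$ and agree with $\bar\nu$ elsewhere. It is pruned, $\|\nu^t-\bar\nu\|^2=1/2$, and $2O\nu^t_{\rm a}=e_t$. This proves the second property.

For every pruned $\nu$, there is a vector $\nu'\in\{0,b\}^{2D}$ with exactly $D$ nonzero entries such that
\begin{equation}\label{eq:round}
\|\nu-\bar\nu\|^2\ge\tfrac12+\tfrac12\|\nu_{\rm a}-\nu'\|^2 .
\end{equation}
If $\nu_{\rm a}$ has at most $D$ nonzero entries, choose the support of $\nu'$ to contain them. If it has $D+j$ of them, choose the support among them. In that case at least $j$ heavy entries of $\nu$ vanish. Pair one with each extra active entry $x$, and use $(x-b)^2+4b^2\ge b^2+x^2/2$. This proves \eqref{eq:round}.

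Inequality \eqref{eq:select} is immediate if $\|s-\lambda e_t\|^2>\lambda$, since $\zeta$ is bounded. Otherwise $\|s\|\le2\lambda\le\beta$, and $\zeta=2OP_{R_0}(\nu_{\rm a})$. Put
\[
\zeta'=2O\nu'=O(2\nu'-o_0),\qquad a=\|\nu_{\rm a}-\nu'\|,\qquad a'=\|\zeta'-e_t\|.
\]
Then $\|\zeta-\zeta'\|\le2a$. Also $\|\zeta'\|\le1$, so $1-\langle\zeta',e_t\rangle\ge a'^2/2$. Comparing $\nu$ with $\nu^t$ gives
\[
\Gamma\ge\frac{\beta a^2}4-\langle s,\zeta-e_t\rangle
\ge\frac{\lambda^2a^2}4-4\lambda a+\frac{\lambda a'^2}2-\sqrt\lambda\,a'
\ge\frac{\lambda^2a^2}8+\frac{\lambda a'^2}4-33 .
\]
Now \eqref{eq:select} follows from $\|\zeta-e_t\|^2\le8a^2+2a'^2$.
\end{proof}

\begin{remark}\rm
Where $\|\nu_{\rm a}\|\le R_0$, the function $H(s,\cdot)$ is an isotropic quadratic. Magnitude pruning of its minimizer stays in this region and raises $H$ by at most $18$. Every point outside the region is worse, by strong convexity. Magnitude pruning is therefore exactly optimal for this head.
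\end{remark}

\subsubsection{The landscape}
Let $\gamma=e^{-4}$, and suppose that the points of each $\mathcal K_t$ are at mutual distance at least $\gamma$. Represent the words by unit vectors in dimension $O(\ln B)$ whose pairwise inner products are at most $1/20$. Random sign vectors have this property with positive probability.

Let $\Phi(x)=\int_0^x\min\{1,y_+\}\,dy$. Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Fix a smooth $\psi$ whose derivative has compact support, takes values in $[0,4]$, and equals $4$ on $[-3,3]$. For $\hat z=z/\|z\|$, define
\[
\ell_w(z)=1600\langle w,z\rangle-1598\|z\|-2=\|z\|\big(2-800\|\hat z-w\|^2\big)-2 .
\]
We call $\{\ell_w>0\}$ the \emph{cone} of $w$. On it, $\|z\|>1$ and $\|\hat z-w\|<1/20$, so different cones are disjoint. Regarding lists as sets, put
\[
U_X(z)=(\|z\|-4R)_+^2-\sum_{w\in X}\Phi(\ell_w(z)),\qquad
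V_t(z)=3\Phi(\|z\|)+U_{X_t}(z)+U_{Y_t}(z),
\]
where $R\ge3$ is chosen below.

\begin{lemma}\label{le:lock}
Suppose that $X_t\cap Y_t=\{w_t\}$.
\begin{enumerate}
\item Let $\|z\|\le4R$ and $a\in[0,4]$, with $a=4$ if $\|z\|\le3$. Then $\|\nabla V_t(z)-aw_t\|\ge1/12$.
\item If $\|z\|\ge4R$ and $z$ is outside the cone of $w_t$, then $\|\nabla V_t(z)\|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The radial derivative of $\Phi(\ell_w)$ is at most $2$, and any word other than $w_t$ lies in at most one list. Hence $\langle\nabla V_t,\hat z\rangle\ge1$ whenever $\|z\|\ge1$ and $z$ is outside the cone of $w_t$. This proves the second claim.

For the first claim, if $\|z\|\le1$, the vector in question is $3z-4w_t$, which has norm at least $1$. If $z$ is in the cone of another word, then $\langle w_t,\hat z\rangle\le1/10$, and the radial component is at least $0.6$. In the remaining case, put $\phi=\Phi'(\ell_{w_t}(z))$. The vector is $b_1\hat z-b_2w_t$, with $b_1=3+3196\phi$ and $b_2=3200\phi+a$. Its squared norm is
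\[
(3-4\phi-a)^2+b_1b_2\|\hat z-w_t\|^2 .
\]
Suppose that the first term is below $1$. Then $b_2>2$, $a<4$ and $\phi<1$. Thus $\|z\|>3$ and $\ell_{w_t}(z)<1$, which give $\|\hat z-w_t\|^2>1/800$. The second term then exceeds $6/800>1/144$.
\end{proof}

The base consists of a key register $x\in\RR^d$, a selector $y\in\RR^S$, and word registers $z=(z_1,\dots,z_S)$. Define gates and decoders by
\begin{align*}
\Theta_t(z)&=\chi\Big(\frac{\|z_t\|}R-2\Big)\,\chi\Big(\sum_{t'<t}\chi\Big(\frac{\|z_{t'}\|}R-3\Big)\Big),\\
Q_t(x,z_t)&=\sum_{\xi\in\mathcal K_t}\chi\Big(\frac{4\|x-\xi\|}\gamma-1\Big)\psi\big(\langle h_t(\xi),z_t\rangle\big).
\end{align*}
If $\Theta_t(z)\neq0$, then $\|z_t\|<3R$, which switches off all later gates. So at most one gate is nonzero at any point, and the others vanish with their derivatives. The inner sum in $\Theta_t$ is nonnegative and has Hessian norm at most $C/R^2$. Its gradient therefore has norm at most $C/R$ wherever its value is at most $1$. Consequently $\|\nabla\Theta_t\|\le C/R$ and $\|\nabla^2\Theta_t\|\le C/R^2$. Similarly, at most one summand of $Q_t$ is nonzero at any point. Set
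\begin{equation}\label{eq:G}
G=\tfrac12\|x\|^2+\tfrac K2\|y\|^2-K\langle P_2(y),\Theta(z)\rangle
+\eta\sum_t\Big[V_t(z_t)-\Theta_t(z)\chi\Big(\frac{\|z_t\|}R-1\Big)Q_t(x,z_t)\Big].
\end{equation}

Put $C_0=16R_0$. Given $\lambda\ge2$, choose the remaining constants in this order.
\begin{itemize}
\item Set $K=\lambda(C_0\lambda+1)$.
\item Choose $\eta>0$ so that the last term of \eqref{eq:G} has $x$-gradient of norm at most $\gamma/16$.
\item Choose $R\ge3$ so that the terms of $\nabla_zG$ containing a derivative of $\Theta$ or of $\chi(\|z_t\|/R-1)$ have total norm at most $\eta/48$.
\item Set $\eps_0=\min\{\gamma/16,\eta/48\}$.
\end{itemize}
These constants depend only on $\lambda$.

Split $G$ into $\eta\sum_tU_{X_t}(z_t)$, $\eta\sum_tU_{Y_t}(z_t)$ and the remainder. The three parts are known to the two list players and the table player, respectively. By the disjointness just noted, each part has a $C$-Lipschitz gradient, is at least $-CS$, and is at most $C$ at the origin. Here $C$ depends only on $\lambda$.

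\begin{lemma}\label{le:chain}
Suppose that $X_t\cap Y_t=\{w_t\}$ for all $t$. At a point $(x,y,z)$, let $f_x,f_y$ be vectors such that
\begin{itemize}
\item[(F1)] $\|f_x\|\le C_0$ and $\|f_y\|\le C_0\lambda$;
\item[(F2)] for each $t$, if $\|x\|\le C_0+1$ and $\|y-e_t\|\le1/\lambda$, then $\|f_x-\xi_t\|\le\gamma/8$.
\end{itemize}
If $\|\nabla G-(f_x,f_y,0)\|\le\eps_0$, then every $z_t$ lies in the cone of $w_t$.
\end{lemma}

\begin{proof}
Suppose that some $\|z_t\|<4R$, and take the first such $t$. If $\|z_t\|\ge2R$, decoder $t$ is switched off. The $z_t$-component of the hypothesis then gives $\|\nabla V_t(z_t)\|\le1/24$, contradicting Lemma~\ref{le:lock} with $a=0$.

If $\|z_t\|<2R$, then $\Theta(z)=e_t$. The $y$-component gives $\|y-DP_2(y)^\top e_t\|\le1/\lambda$. Hence $\|y\|<2$ and $\|y-e_t\|\le1/\lambda$. The $x$-component gives $\|x-f_x\|\le\gamma/8$. By (F1) and (F2), $\|x-\xi_t\|\le\gamma/4$, so $Q_t(x,\cdot)=\psi(\langle w_t,\cdot\rangle)$. The $z_t$-component now yields
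\[
\|\nabla V_t(z_t)-aw_t\|\le1/24,\qquad a=\chi(\|z_t\|/R-1)\,\psi'(\langle w_t,z_t\rangle).
\]
Since $a\in[0,4]$, and $a=4$ when $\|z_t\|\le3$, this again contradicts Lemma~\ref{le:lock}.

Thus $\|z_t\|\ge4R$ for all $t$, and all gates vanish with their derivatives. Then $\|\nabla V_t(z_t)\|\le1/48$, and the second part of Lemma~\ref{le:lock} completes the proof.
\end{proof}

\subsubsection{Embedding the game}
Fix $B=\lceil\dB NT\tau_{\max}/\tau_{\min}\rceil$. An execution with more than $B$ bits has airtime above $\dB NT\tau_{\max}$, which already meets every lower bound claimed below. We therefore consider only protocols with at most $B$ bits.

Take $m\ge2$ disjoint groups containing at most $N/2$ clients in total. Give them positive weights $\alpha_i$ with sum $1$. Give the clients of each group positive weights $q_n$ with sum $1$. For client $n$ in group $i$, put
\[
J_n=Nq_n\sqrt{\alpha_i},\qquad\omega_n=Nq_n\alpha_i .
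\]

\begin{proposition}\label{pr:embed}
There are absolute constants $c_2\le1\le C_2$ with the following property. Let $C_2\eps^2/L\le E\le c_2\Delta$, and suppose that one of these conditions holds:
\begin{itemize}
\item[(a)] $\delta\le E$, and every grouped client has $J_n\le c_2\sigma_n$ and $E\omega_n\le c_2L\rho_n^2$;
\item[(b)] every grouped client has $J_n\le c_2LE/\eps^2$ and $EJ_n\le c_2\Delta$.
\end{itemize}
Then every protocol that solves \eqref{eq:goal} with probability at least $2/3$ has a path on which
\[
\sum_i\alpha_iB^{(i)}\ge c_2\dB\Delta/E,
\]
where $B^{(i)}$ is the number of bits sent by group $i$.
\end{proposition}

\begin{proof}
Let $\lambda$ be a large absolute constant, determined by (F1) and (F2) below. Then choose a small $c_3$, and finally $c_2\le c_3/8$ small and $C_2$ large. Put $S=\lfloor c_3\Delta/E\rfloor$ and $d=\lfloor\dB/2\rfloor$. We have $1\le S\le T$ and $dS\ge c_2\dB\Delta/E$. By Assumption~\ref{as:regime}, the game parameters are admissible, $d\ge16mS$, and $(x,y,z)$ fits into $\RR^{\dB}$. Unused coordinates are ignored.

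\emph{A good event.} A maximal $\gamma$-separated subset of the unit sphere has at least $\gamma^{-(d-1)}\ge e^{3d}$ points. Let the $\mathcal K_t$ be independent, uniformly random, public rotations of this set. The keys are then independent and uniform on the sphere. We can write $\Xi_i=\alpha_i\Xi+Z_i-\alpha_i\sum_jZ_j$ with independent $Z_i\sim\mathbb G_i$, and so
\[
\sum_i\|\Xi_ix\|^2/\alpha_i\le\|\Xi x\|^2+\sum_i\|Z_ix\|^2/\alpha_i .
\]
A standard Gaussian $j\times d$ matrix with $j\le d/16$ has all its singular values in $[\sqrt d/2,3\sqrt d/2]$, except with probability $2e^{-d/32}$ \cite[Theorem II.13]{ds}. Apply this to the stacked matrices $\sqrt{d/\alpha_i}\,Z_i$, and to a Gaussian matrix whose normalized rows form $\Xi$. The right side is then at most $(9+9/4)\|x\|^2$. Also, some pair of lists has a second common word with probability at most $SB^8/B^{10}$.

Hence, with probability at least $0.9$, we have $X_t\cap Y_t=\{w_t\}$ for all $t$ and
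\begin{equation}\label{eq:op}
\sum_i\frac{\|\Xi_ix\|^2}{\alpha_i}\le16\|x\|^2,\qquad
\Big\|\sum_i\Xi_i^\top\zeta_i\Big\|^2\le16\sum_i\alpha_i\|\zeta_i\|^2
\end{equation}
for all $x$ and $\zeta_i$. The second inequality is the adjoint of the first. In particular, $\|\Xi_i\|\le4\sqrt{\alpha_i}$ and $\|\Xi\|\le4$. We work on this event.

\emph{Ungrouped clients.} Write $u=\Lambda\cdot(x,y,z)$, where $\Lambda=\eps_0E/\eps$. Divide the ungrouped clients into three teams, each of size at least $N/12$. Assign one part $G'$ of $G$ to each team. A member of a team of size $N'$ has loss
\[
\frac{EN}{N'}\,(G'+CS)+\frac L2\|v\|^2 .
\]
This loss is nonnegative and is at most $CES$ at the origin. It is $L$-smooth, because $CE/\Lambda^2\le L$ when $C_2$ is large.

\emph{Grouped clients in case (a).} Let $H_n$ be given by Lemma~\ref{le:head} with $r=r_n$. For client $n$ in group $i$, set
\[
F_n(u,v)=\frac{L\rho_n^2}{48}\,H_n\Big(\frac{s_i}{\beta_n},\frac{6v}{\rho_n}\Big),\qquad
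s_i=\lambda y+\frac{\Xi_ix}{\alpha_i},\qquad
\beta_n=\frac{L\rho_n^2}{48E\omega_n}\ge\lambda^2 .
\]
The $vv$-block of the Hessian has eigenvalues in $[0.675L,0.825L]$. The linear map $u\mapsto\rho_ns_i/(6\beta_n)$ has norm at most
\[
\frac{\rho_n(\lambda+4)}{6\beta_n\Lambda\sqrt{\alpha_i}}=\frac{8(\lambda+4)}{\eps_0}\cdot\frac{J_n}{\sigma_n}.
\]
For small $c_2$, the other Hessian blocks thus have total norm at most $L/10$. So $F_n$ is $L$-smooth and $(L/2)$-strongly convex in $v$. Its dense head has norm at most $\rho_n/\sqrt{1-r_n}=M$, and $\varphi_n(0)\le CL\rho_n^2$. Since $\frac1N\sum_nL\rho_n^2\le N\eps^2/(2L)\le c_*\Delta$ and $ES\le c_3\Delta$, Assumptions~\ref{as:smooth} and~\ref{as:head} hold.

At an $(\eps,\delta)$-solution, let $\zeta_n$ and $\Gamma_n$ be as in Lemma~\ref{le:head}. The average base gradient equals $\frac\eps{\eps_0}[\nabla G-(f_x,f_y,0)]$, where
\[
f_x=\sum_i\sum_{n\in i}q_n\Xi_i^\top\zeta_n,\qquad f_y=\lambda\sum_i\sum_{n\in i}\alpha_iq_n\zeta_n .
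\]
Condition (F1) follows from \eqref{eq:op} and $\|\zeta_n\|\le4R_0$. The head tolerance gives $\sum_i\sum_{n\in i}\alpha_iq_n\Gamma_n\le\delta/E\le1$. Since $\sum_i\Xi_i^\top e_t=\xi_t$, inequalities \eqref{eq:op} and \eqref{eq:select} yield
\[
\|f_x-\xi_t\|^2\le16\sum_i\sum_{n\in i}\alpha_iq_n\|\zeta_n-e_t\|^2
\le\frac C\lambda\big(2+2\lambda^2\|y-e_t\|^2+32\|x\|^2\big).
\]
Here $C$ does not depend on $\lambda$, so (F2) holds for large $\lambda$.

\emph{Grouped clients in case (b).} Set
\[
F_n(u,v)=E\big[CJ_n-Nq_n\langle P_2(y),\Xi_iP_{C_0+1}(x)\rangle\big]+\tfrac L2\|v\|^2 .
\]
Since $\|Nq_n\Xi_i\|\le4J_n$, this loss is nonnegative, is at most $CEJ_n$ at the origin, and has smoothness at most $CJ_n\eps^2/E\le L$ in $u$. Both assumptions again hold. The average gradient has the same form as in case (a), with
\[
f_x=DP_{C_0+1}(x)^\top\Xi^\top P_2(y),\qquad f_y=DP_2(y)^\top\Xi P_{C_0+1}(x).
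\]
Condition (F1) holds for $\lambda\ge16$. Under the premise of (F2), $f_x=\Xi^\top y$, so (F2) holds for $\lambda\ge32/\gamma$.

\emph{Reduction.} Each client's loss depends on the input of one player, so the players can simulate the FL protocol. By Lemma~\ref{le:chain}, a solution determines every word. The simulation therefore wins with probability at least $0.9\cdot\frac23>\frac14$. Fix the rotations and all coins so that this remains true. By Proposition~\ref{pr:game}, some path has $\sum_i\alpha_iB^{(i)}>dS$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:regime} hold with $r_n=r$ and $\tau_n=1$ for all $n$. In particular, $L^2M^2(1-r)\le N\eps^2/2$. For every $\delta\ge0$, the minimax number of uplink bits is
\begin{equation}\label{eq:main}
\mathsf A^*=\Theta\!\left(\dB\,\frac{L\Delta}{\eps^2}\left[\sqrt N+\frac{L^2M^2(1-r)}{\eps^2+L\delta}\right]\right),
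\end{equation}
with constants depending only on $\kappa$. Algorithm~\ref{alg} attains this order in $O(L\Delta/\eps^2)$ rounds.
\end{theorem}

\begin{proof}
Write $\sigma_n=\sigma$ and $\rho_n=\rho$. The claimed order is $\dB T(\sqrt N+p\sigma^2)$. The upper bound is Proposition~\ref{pr:upper} with $k_n=\sigma^2/N$.

For the lower bound, use $\alpha_i=1/m$ and uniform $q_n$. Proposition~\ref{pr:embed} then gives at least $c_2m\dB\Delta/E$ bits.

First take $m=\lfloor N/2\rfloor$ groups of one client, so that $J_n\le2\sqrt N$. Condition (b) holds with $E=C\sqrt N\eps^2/L$ for large $C$, because $N\le c_*T$. This gives $\Omega(\dB T\sqrt N)$, which suffices if $p\sigma^2$ is below any fixed constant.

Otherwise take $m=\lfloor c_2^2\sigma^2/16\rfloor\in[2,N/2]$ groups of size $\lfloor N/(2m)\rfloor\ge N/(4m)$. Then $J_n\le4\sqrt m\le c_2\sigma$ and $\omega_n\le4$. Put $E=C_2\eps^2/(Lp)\ge\delta$. For large $p\sigma^2$, we have $E/(L\rho^2)=C_2/(p\sigma^2)\le c_2/4$. Since $L\rho^2\le\Delta$, also $E\le c_2\Delta$. Condition (a) holds and gives $\Omega(\dB Tp\sigma^2)$.
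\end{proof}

\begin{remark}\rm
Let $\delta\le\eps^2/L$. Dividing \eqref{eq:main} by $N\dB T$, the least number of bits per client, coordinate and gradient step has order
\[
\frac1{\sqrt N}+\frac{L^2M^2(1-r)}{N\eps^2}.
\]
Pruning does not affect this order until $1-r$ reaches about $\sqrt N\eps^2/(LM)^2$. When $1-r=N\eps^2/(2L^2M^2)$, a constant number of bits is needed for every coordinate. At that point, no combination of sparsification, quantization, error feedback, client sampling and local training saves more than a constant factor in the worst case.
\end{remark}

\begin{remark}\rm
For $\delta\ge\eps^2/L$, the pruning term has order $(\Delta/\delta)\cdot\dB\sigma^2$. This corresponds to $\Delta/\delta$ mask selections of $\dB\sigma^2$ bits each. Selecting masks less often thus trades head quality for traffic at the optimal rate.
\end{remark}

\subsection{Problem Formulation and Rate Design}
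For heterogeneous devices with given pruning rates, Proposition~\ref{pr:upper} leads to the convex problem
\begin{equation}\label{eq:W}
W=\min\Big\{\sum_n\tau_nk_n\ :\ \sum_n\frac{\sigma_n^2}{k_n}\le N^2,\quad0\le k_n\le1\Big\}.
\end{equation}
If some client prunes, the optimality conditions give
\begin{equation}\label{eq:water}
k_n=\min\{1,\ \theta\sigma_n/\sqrt{\tau_n}\},
\end{equation}
where $\theta$ makes the first constraint tight. A client should therefore send more base coordinates if it prunes more or has a faster link. When no rate equals $1$, we have $W=(\frac1N\sum_n\sigma_n\sqrt{\tau_n})^2$. The next theorem shows that $W$ also limits every other protocol.

\begin{theorem}\label{th:het}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:regime} hold, that $\delta\le\eps^2/L$, and that $W\ge C_3\tau_{\max}$ for a large absolute constant $C_3$. Then
\[
c\,\dB TW\le\mathsf A^*\le C\dB T\Big(W+\frac1{\sqrt N}\sum_n\tau_n\Big).
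\]
In particular, if also $W\ge N^{-1/2}\sum_n\tau_n$, then Algorithm~\ref{alg} with the rates \eqref{eq:water} attains the minimax airtime up to a constant factor.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pr:upper}. For the lower bound, \eqref{eq:water} gives $\tau_nk_n\le\theta^2\sigma_n^2/k_n$, with equality if $k_n<1$. Hence $W\le\theta^2N^2$. Since $\sum_n\sigma_n^2\le N^2/2$, the clients with $k_n<1$ contribute at least $\theta^2N^2/2$ to $W$. Keep up to $\lfloor N/2\rfloor$ of them, choosing those with the largest contributions. They contribute at least $\theta^2N^2/6$.

Let $A\ge1$ be a large constant. Discard the clients with $k_n<(A+1)/N$, which loses at most $(A+1)\tau_{\max}$. Sort the rest by decreasing $\tau_n$. Cut this list into consecutive groups with $\sum k_n\in[A,A+1]$, leaving a remainder with $\sum k_n<A$.

Let $\tau^{(i)}$ be the smallest $\tau_n$ in group $i$, and put $W'=\sum_i\tau^{(i)}$. Every client after group $i$ has $\tau_n\le\tau^{(i)}$, so
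\[
\theta^2N^2/6\le(A+1)(2\tau_{\max}+W').
\]
With $C_3=48(A+1)$, this gives $W'\ge\theta^2N^2/(8(A+1))\ge6\tau_{\max}$. In particular, there are at least two groups.

Set $\alpha_i=\tau^{(i)}/W'$, and let $q_n$ be proportional to $k_n$ within each group. Then $1/N\le q_n\le k_n/A$, and
\[
J_n\le\frac{Nk_n\sqrt{\tau_n}}{A\sqrt{W'}}=\frac{N\theta\sigma_n}{A\sqrt{W'}}\le\frac{4\sigma_n}{\sqrt A},
\qquad
\omega_n=\frac{J_n^2}{Nq_n}\le\frac{16\sigma_n^2}A .
\]
For large $A$, condition (a) of Proposition~\ref{pr:embed} holds with $E=C_2\eps^2/L$. Some path therefore has airtime at least
\[
\sum_i\tau^{(i)}B^{(i)}=W'\sum_i\alpha_iB^{(i)}\ge c\,W\dB T .\qedhere
\]
\end{proof}

\section{Extensions and Future Works}
Our results measure uplink cost only. Algorithm~\ref{alg} uses exact local gradients and exact best masks, and finding such masks is computationally hard for general heads. The lower bounds continue to hold when computation is restricted, but a matching analysis that also charges for it remains open.

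When $L^2M^2(1-r)>N\eps^2/2$, monotonicity in $M$ still gives the lower bound $\Omega(\dB T(\sqrt N+pN))$ for identical devices. We do not claim a matching upper bound there. Other open cases are small model dimensions, unequal client weights, and channels whose rates are nonlinear in the allocated bandwidth, as in \cite{tan}.

\section{Conclusions}
For smooth losses with well-conditioned, bounded heads, and in the high-dimensional regime of Assumption~\ref{as:regime}, we have determined the minimax uplink traffic of pruned personalized FL on identical devices. Private pruning has a communication price that no protocol avoids, and this price can consume the full gain of gradient compression. For heterogeneous devices, water-filling gives order-optimal sparsification rates when the masks must be nearly optimal and this price dominates.

\end{document}
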